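# Tight oracle complexity of the momentum-based linearized augmented Lagrangian method as a function of its dual step size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The momentum-based linearized augmented Lagrangian method (MLALM) of Shi, Wang and Wang finds an $\epsilon$-KKT point of a nonconvex constrained stochastic problem with $\mathcal O(\epsilon^{-3})$ stochastic gradients, given a constraint qualification and a nearly feasible start. That analysis takes dual steps of order $\epsilon^3$. We determine how the worst-case complexity depends on the dual step size $\rho$. We assume mean-squared smoothness, bounded gradients, a uniform Mangasarian–Fromovitz condition near the feasible set and a nearly feasible start. The parameters are constant during a run, and the momentum estimate is truncated. For a large penalty parameter, the multipliers then stay bounded for every dual step up to the classical one.

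For $\rho\le1/\epsilon$, an $\epsilon$-KKT point costs $\Theta(\epsilon^{-3}+\min\{\rho,1\}\epsilon^{-4})$ gradients, so the order $\epsilon^{-3}$ survives exactly when $\rho=\mathcal O(\epsilon)$. The dependence is reversed if the output must lie within $\epsilon$ of an exactly feasible $\epsilon$-KKT point. The cost is then $\Theta(\epsilon^{-3}+\epsilon^{-4}/(1+\rho))$ with exact gradients and $\Theta(\epsilon^{-10/3}+\epsilon^{-4}/(1+\rho))$ with stochastic gradients. The exponent $10/3$ arises because large dual steps make the iterates oscillate, which feeds noise into the recursive momentum. Sampling at a moving average of the iterates removes this loss. The lower bounds concern MLALM itself and come from explicit orbits on linearly constrained problems.

**Keywords:** Nonconvex optimization, augmented Lagrangian method, dual step size, recursive momentum, oracle complexity, lower bound

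**Mathematics Subject Classification:** 90C30, 90C15, 90C60, 65K05

## 1 Introduction

This paper concerns the problem

$$\min_{x\in X}\ \{f(x)\equiv\mathbb E_\xi[\mathbf F(x;\xi)]\}+h(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I.\tag{1}$$

Here $X\subseteq\mathbb R^n$ is closed and convex, $h$ is convex, and $f$ and the $c_i$ are smooth but possibly nonconvex. The constraints can be evaluated exactly, whereas $f$ is accessed through stochastic gradients.

An augmented Lagrangian (AL) method has a penalty parameter $\beta$ and a dual step size $\rho$. The classical multiplier update is $\rho=\beta$, and the limit $\rho\to0$ is a quadratic penalty method. Shi, Wang and Wang [17] introduced MLALM, which alternates one proximal step and one dual step and estimates $\nabla f$ by recursive momentum [4]. Under a constraint qualification and from a nearly feasible point, it reaches an $\epsilon$-KKT point in $T=\mathcal O(\epsilon^{-3})$ iterations. The proof takes $\rho=\mathcal O(1/T)$, whereas the experiments in [17] use dual steps as large as $\rho=\beta$. We ask how far $\rho$ can be increased, and whether increasing it has any provable benefit.

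Small dual steps are common in this area, because they bound the multipliers automatically [1, 11]. Alacaoglu and Wright [1] allow a constant dual step for linear equality constraints on $\mathbb R^n$, but use decaying steps for nonlinear constraints. They also observe that the available nonconvex complexity bounds do not reflect the advantages of multiplier updates. Lu, Mei and Xiao [13] obtain $\tilde{\mathcal O}(\epsilon^{-3})$ under an error bound with no multiplier updates at all.

Large dual steps are understood in other settings. For smooth equality constrained problems with a regular Jacobian, linearized AL methods admit classical updates [7, 12]. With a set constraint or a nonsmooth term, AL iterations can oscillate [18, 20], and several methods modify them through primal smoothing, prox-linear subproblems or dual regularization [10, 15, 20, 21]. The closest antecedent of our residual bound is due to Kong, Melo and Monteiro [9], for a multi-loop proximal AL method with linear constraints. Their bound uses a penalty of order $\epsilon^{-2}$ if the multiplier is updated after every subproblem, and of order $\epsilon^{-1}$ if it is updated rarely. We are not aware of matching upper and lower bounds in terms of $\rho$ for MLALM.

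The answer depends on the notion of approximate solution. Besides asking for a small KKT residual, one may ask that the output be within $\epsilon$ of an exactly feasible point with residual at most $\epsilon$. We call such an output *$\epsilon$-near-KKT*. Criteria of this kind are standard in weakly convex optimization [5, 6, 14]. In particular, the multi-loop method ICPPC [3], one of the benchmarks in [17], meets such a criterion with $\mathcal O(\epsilon^{-4})$ stochastic gradients for inequality constraints under strong feasibility. Table 1 shows that the two criteria call for opposite choices of $\rho$.

| Target | Gradients | $\rho\le\epsilon$ | $\rho=1$ | $\rho=\beta$ |
|---|---|---|---|---|
| $\epsilon$-KKT | exact or stochastic | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ |
| $\epsilon$-near-KKT | exact | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-3})$ |
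| $\epsilon$-near-KKT | stochastic | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-10/3})$ |
| $\epsilon$-near-KKT | stochastic, at a moving average | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-3})$ |

Table 1: Worst-case oracle complexity of Algorithm 1 under Assumptions 1–4, with the other parameters constant and suitably tuned. The analysis in [17] gives the upper bound in the first entry for $\rho=\mathcal O(\epsilon^3)$, under its own constraint qualification.

### 1.1 Contributions

The upper bounds below hold under Assumptions 1–4, for large $\beta$ and with the momentum estimate truncated as in [13].

1. We prove that the multipliers are bounded and that the iterates stay within $\mathcal O(1/\beta)$ of the feasible set, uniformly in $\rho\in(0,\beta]$ and on every sample path (Theorem 1). The multipliers need no damping or safeguard.

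2. We show that the dual step in the $\mathcal O(\epsilon^{-3})$ result of [17] can be raised from order $\epsilon^3$ to order $\epsilon$, and no further. Larger steps never cost more than $\mathcal O(\epsilon^{-4})$ (Theorems 2, 4 and 5).

3. We show that multiplier updates strictly improve the complexity of finding $\epsilon$-near-KKT points. Every bounded dual step needs $\Omega(\epsilon^{-4})$ gradients. The classical step needs $\Theta(\epsilon^{-3})$ exact gradients or $\Theta(\epsilon^{-10/3})$ stochastic ones, and no choice of momentum parameter or batch sizes improves the latter order (Theorems 3–5).

4. We show that sampling at a moving average of the iterates lowers $\epsilon^{-10/3}$ to $\epsilon^{-3}$. This is the order of the lower bound for unconstrained problems [2].

The lower bounds hold with or without truncation, for constant parameters with $\beta\ge16$ and primal step at most $1/\beta$. They are statements about MLALM, not about all algorithms, and the hard instances depend on the parameters.

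### 1.2 Notation and preliminaries

We write $c=(c_i)_{i\in\mathcal E\cup\mathcal I}$, and $\nabla c(x)$ for the matrix with columns $\nabla c_i(x)$. Norms are Euclidean or spectral, $\mathbf d$ is the distance between sets, and $\mathcal N_X$ is the normal cone. Let $\mathcal K=\{\lambda:\lambda_i\ge0,\ i\in\mathcal I\}$, and let $\Pi$ be the projection onto $\mathcal K$. Put
$$\varphi=f+h,\qquad V(x)=\|\Pi c(x)\|,\qquad S=\{x\in X:V(x)=0\}.$$
Thus $V$ is the constraint violation and $S$ is the feasible set.

**Assumption 1.** *The set $X$ is closed and convex, $h:\mathbb R^n\to\mathbb R$ is convex, and $f$ and $c$ are continuously differentiable. There are $L,G>0$ such that, on $X$, the maps $\nabla f$ and $\nabla c$ are $L$-Lipschitz, and $\nabla f$, $\nabla c$ and all subgradients of $h$ have norm at most $G$.*

**Assumption 2.** *For all $x,y\in X$, we have $\mathbb E\nabla\mathbf F(x;\xi)=\nabla f(x)$ and*
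$$\mathbb E\|\nabla\mathbf F(x;\xi)-\nabla f(x)\|^2\le\sigma^2,\qquad\mathbb E\|\nabla\mathbf F(x;\xi)-\nabla\mathbf F(y;\xi)\|^2\le L^2\|x-y\|^2.$$

**Assumption 3.** *There are $\nu,r>0$ such that $\mathbf d(\nabla c(x)\mu,-\mathcal N_X(x))\ge\nu\|\mu\|$ whenever $x\in X$, $V(x)\le r$, $\mu\in\mathcal K$, and $\mu_i=0$ for all $i\in\mathcal I$ with $c_i(x)<-r$.*

**Assumption 4.** *The initial pair $(x^1,\lambda^1)\in X\times\mathcal K$ satisfies $\varphi(x^1)-\inf_X\varphi\le B$, $\|\lambda^1\|\le B$ and $\beta V(x^1)\le B$.*

**Remark 1.** Assumption 3 is a uniform Mangasarian–Fromovitz condition. For compact $X$, a limiting argument shows that it holds as soon as no feasible $x$ has a nonzero complementary $\mu\in\mathcal K$ with $-\nabla c(x)\mu\in\mathcal N_X(x)$. It differs from [17, Assumption 5], which involves only the violated constraints but is imposed at every iterate.

**Remark 2.** Any point with $V\le r$ can be turned into a start satisfying Assumption 4 without samples. Let $L_V=G^2+Lr$. A projected gradient step $x\mapsto x^+$ on $V^2/2$ with step size $1/L_V$ gives
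$$V(x)^2-V(x^+)^2\ge L_V\|x^+-x\|^2\ge\frac{\nu^2}{4L_V}V(x^+)^2.$$
Hence $\mathcal O(\log\beta)$ steps suffice, and their total length is bounded.

Let $\mathsf s(x,\lambda)=\mathbf d(\nabla f(x)+\partial h(x)+\nabla c(x)\lambda,-\mathcal N_X(x))$, and define
$$\mathsf R(x)=\inf_{\lambda\in\mathcal K}\Big\{\mathsf s(x,\lambda)^2+V(x)^2+\Big(\sum_{i\in\mathcal I}\lambda_i|c_i(x)|\Big)^2\Big\},$$
$$\mathsf P(x)=\inf\big\{\|x-y\|^2+\mathsf s(y,\lambda)^2:\ y\in S,\ \lambda\in\mathcal K,\ \langle\lambda,c(y)\rangle=0\big\}.$$

**Definition 1.** *A random point $x\in X$ is $\epsilon$-KKT if $\mathbb E\,\mathsf R(x)\le\epsilon^2$. It is $\epsilon$-near-KKT if $\mathbb E\,\mathsf P(x)\le\epsilon^2$.*

Our upper bounds on $\mathsf R$ use a multiplier computed by the algorithm, so they give $\epsilon$-KKT points in the sense of [17, Definition 2]. Our examples have $\mathcal I=\emptyset$, where the two definitions agree up to a constant factor in $\epsilon$.

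### 1.3 Outline

Section 2 states the method and Section 3 collects auxiliary lemmas. Section 4 bounds the multipliers and both measures. Section 5 constructs the worst-case examples. Section 6 derives the oracle complexities, and Section 7 concludes.

## 2 MLALM with a general dual step size

The AL function of (1) is $\varphi(x)+\psi(c(x),\lambda)$, where

$$\psi(u,\lambda)=\max_{\mu\in\mathcal K}\Big\{\langle\mu,u\rangle-\frac{\|\mu-\lambda\|^2}{2\beta}\Big\}=\frac{\|\Pi(\lambda+\beta u)\|^2-\|\lambda\|^2}{2\beta}.\tag{2}$$

The maximizer $\Pi(\lambda+\beta u)$ equals $\nabla_u\psi$ and is $\beta$-Lipschitz in $u$. The function $\psi$ is concave in $\lambda$, with gradient $(\Pi(\lambda+\beta u)-\lambda)/\beta$.

Write $c^t=c(x^t)$, and let $\Pi_G$ be the projection onto the ball of radius $G$ about the origin. Let $\mathbf F_t$ be the average of $\mathbf F(\cdot;\xi)$ over a fresh batch of independent samples. The batch has size $b_1$ for $t=1$ and size $b$ afterwards.

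**Algorithm 1** (MLALM with truncation and optional averaging)

**Require:** $x^1\in X$, $\lambda^1\in\mathcal K$, $\beta,\eta>0$, $\rho\in(0,\beta]$, $\alpha,\tau\in(0,1]$, and $T$. Set $v^1=x^1$.

For $t=1,\dots,T$:

1. Set $g^1=\Pi_G(\nabla\mathbf F_1(v^1))$, and for $t\ge2$ set
$$g^t=\Pi_G\big(\nabla\mathbf F_t(v^t)+(1-\alpha)(g^{t-1}-\nabla\mathbf F_t(v^{t-1}))\big).$$
2. Set $\mu^t=\Pi(\lambda^t+\beta c^t)$ and
$$x^{t+1}=\arg\min_{x\in X}\Big\{\langle g^t+\nabla c(x^t)\mu^t,x\rangle+h(x)+\frac1{2\eta}\|x-x^t\|^2\Big\}.$$
3. Set $\pi^{t+1}=\Pi(\lambda^t+\beta c^{t+1})$, $e^{t+1}=(\pi^{t+1}-\lambda^t)/\beta$ and $\lambda^{t+1}=\lambda^t+\rho e^{t+1}$.
4. Set $v^{t+1}=(1-\tau)v^t+\tau x^{t+1}$.

**Output:** $\bar x$, drawn uniformly from $x^2,\dots,x^{T+1}$.

For $\tau=1$ and without $\Pi_G$, this is the iteration of [17, Algorithm 1] with constant parameters. Indeed, the deterministic terms cancel in its momentum recursion, and its direction is $g^t+\nabla c(x^t)\mu^t$.

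Each $\lambda^{t+1}$ is a convex combination of $\lambda^t$ and $\pi^{t+1}$, so it lies in $\mathcal K$. Also $e_i^{t+1}=c_i^{t+1}$ for $i\in\mathcal E$, and $e_i^{t+1}=\max\{c_i^{t+1},-\lambda_i^t/\beta\}$ for $i\in\mathcal I$. Hence

$$V(x^{t+1})\le\|e^{t+1}\|,\qquad\pi_i^{t+1}c_i^{t+1}=\pi_i^{t+1}e_i^{t+1},\qquad\langle\mu,c^{t+1}\rangle\le\langle\mu,e^{t+1}\rangle\quad\forall\mu\in\mathcal K.\tag{3}$$

Since $\rho\le\beta$, the quantity $\psi_t:=\psi(c^{t+1},\lambda^t)$ satisfies

$$\psi_t=\langle\lambda^t,e^{t+1}\rangle+\frac\beta2\|e^{t+1}\|^2\ge\max\Big\{\frac{\|\lambda^{t+1}\|^2-\|\lambda^t\|^2}{2\rho},\ -\frac{\|\lambda^t\|^2}{2\beta}\Big\}.\tag{4}$$

Put $\Delta^t=x^{t+1}-x^t$ and $\varepsilon^t=g^t-\nabla f(x^t)$. The optimality condition of step 2 reads

$$g^t+\nabla c(x^t)\mu^t+u^{t+1}=-\Delta^t/\eta,\qquad u^{t+1}\in\partial h(x^{t+1})+\mathcal N_X(x^{t+1}).\tag{5}$$

Throughout Sections 3 and 4, Assumptions 1–4 hold and

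$$\eta=\gamma/\beta\ \text{ with fixed }\ 0<\gamma\le1/(8G^2),\qquad b_1=\lceil\beta\rceil,\qquad b=1.\tag{6}$$

There, constants depend only on $L,G,\sigma,\nu,r,B,\gamma$. This includes the generic constant $C$, the constants hidden in $\lesssim$, and the threshold implicit in "$\beta$ large". None depends on $\rho$, $T$ or the dimension.

## 3 Auxiliary lemmas

The first lemma is a standard error bound.

**Lemma 1.** *If $x\in X$ and $V(x)\le r$, then $\mathbf d(x,S)\le V(x)/\nu$.*

*Proof.* Fix $\nu'\in(0,\nu)$, and let $y$ minimize $V+\nu'\|\cdot-x\|$ over $X$. Then $V(y)+\nu'\|y-x\|\le V(x)\le r$. Suppose that $V(y)>0$. Then $\nabla V(y)=\nabla c(y)\mu$ for the unit vector $\mu=\Pi c(y)/V(y)$, and optimality gives $\mathbf d(\nabla c(y)\mu,-\mathcal N_X(y))\le\nu'$. This contradicts Assumption 3. Hence $y\in S$ and $\|y-x\|\le V(x)/\nu'$. Let $\nu'\uparrow\nu$. □

The next estimate adapts the usual one-step inequality for convex problems (see [19]).

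**Lemma 2.** *If $\eta L\|\mu^t\|\le1/4$, then for every $y\in X$,*
$$\begin{aligned}&\frac{\|x^{t+1}-y\|^2-\|x^t-y\|^2}{2\eta}+\psi_t+\frac{\|\Delta^t\|^2}{4\eta}+\frac\beta4\|e^{t+1}\|^2\\&\qquad\le\langle g^t,y-x^{t+1}\rangle+h(y)-h(x^{t+1})+\langle\mu^t,c(y)\rangle+\frac{L\|\mu^t\|}2\|y-x^t\|^2.\end{aligned}$$

*Proof.* The inner product of (5) with $y-x^{t+1}$ gives
$$\frac{\|x^{t+1}-y\|^2-\|x^t-y\|^2+\|\Delta^t\|^2}{2\eta}\le\langle g^t+\nabla c(x^t)\mu^t,y-x^{t+1}\rangle+h(y)-h(x^{t+1}).$$
Expanding $c$ at $x^t$ yields
$$\langle\nabla c(x^t)\mu^t,y-x^{t+1}\rangle\le\langle\mu^t,c(y)-c^{t+1}\rangle+\tfrac12L\|\mu^t\|\big(\|y-x^t\|^2+\|\Delta^t\|^2\big).$$
By (2) and the $\beta$-smoothness of $\psi(\cdot,\lambda^t)$,
$$\psi_t\le\langle\mu^t,c^{t+1}\rangle-\frac{\|\mu^t-\lambda^t\|^2}{2\beta}+\frac{\beta G^2}2\|\Delta^t\|^2.$$
Since $\|\pi^{t+1}-\mu^t\|\le\beta G\|\Delta^t\|$, we have $\|\mu^t-\lambda^t\|^2\ge\frac12\beta^2\|e^{t+1}\|^2-\beta^2G^2\|\Delta^t\|^2$. Therefore
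$$\langle\mu^t,c^{t+1}\rangle\ge\psi_t+\tfrac14\beta\|e^{t+1}\|^2-\beta G^2\|\Delta^t\|^2.$$
Combine these inequalities, and note that $\beta G^2$ and $L\|\mu^t\|/2$ are both at most $1/(8\eta)$. □

The momentum error is controlled as in [4] and [17, Lemma 8].

**Lemma 3.** *The error $\delta^t=g^t-\nabla f(v^t)$ satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\delta^t\|^2\le\frac{\sigma^2}{\alpha\beta T}+2\alpha\sigma^2+\frac{2L^2}{\alpha T}\sum_{t=1}^{T-1}\mathbb E\|v^{t+1}-v^t\|^2.\tag{7}$$
*If $\tau=1$, then also $\mathbb E\|g^{t+1}-g^t\|^2\lesssim\mathbb E\|\Delta^t\|^2+\alpha^2$.*

*Proof.* Let $D=\nabla\mathbf F_{t+1}-\nabla f$. Before projection, the error at iteration $t+1$ is
$$(1-\alpha)\delta^t+\alpha D(v^{t+1})+(1-\alpha)\big(D(v^{t+1})-D(v^t)\big).$$
The last two terms have conditional mean zero, and $\Pi_G$ does not increase the distance to $\nabla f(v^{t+1})$. Thus
$$\mathbb E\|\delta^{t+1}\|^2\le(1-\alpha)\mathbb E\|\delta^t\|^2+2\alpha^2\sigma^2+2L^2\mathbb E\|v^{t+1}-v^t\|^2.$$
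Summing and using $\mathbb E\|\delta^1\|^2\le\sigma^2/\beta$ gives (7). For $\tau=1$, the second claim follows from
$$\|g^{t+1}-g^t\|\le\|\nabla\mathbf F_{t+1}(x^{t+1})-\nabla\mathbf F_{t+1}(x^t)\|+\alpha\|\nabla\mathbf F_{t+1}(x^t)-g^t\|.\qquad\square$$

The last lemma compares consecutive iterations, even when inequality constraints switch between active and inactive. For $t\ge2$, put
$$p^t=\pi^t-\mu^{t-1},\qquad q^t=\rho e^t-(\mu^t-\pi^t),\qquad\Phi_t=\frac\rho2\|e^t\|^2-\frac{\|p^t\|^2}{2\beta}.$$

**Lemma 4.** *For $t\ge2$, we have $\beta(e^{t+1}-e^t)=p^{t+1}-q^t$ and*
$$\langle\mu^t-\mu^{t-1},c^{t+1}-c^t\rangle\ge\Phi_{t+1}-\Phi_t+\frac{\|p^t\|^2+\|q^t\|^2}{8\beta}-2\beta\|c^{t+1}-2c^t+c^{t-1}\|^2.$$

*Proof.* See the Appendix. □

## 4 Convergence analysis

### 4.1 Bounded multipliers

**Theorem 1.** *Under Assumptions 1–4 and (6), there is a constant $M$ with the following property. For $\beta$ large, every $\rho\in(0,\beta]$, every $t\ge1$ and every sample path, each of*
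$$\|\lambda^t\|,\quad\|\mu^t\|,\quad\|\pi^{t+1}\|,\quad\beta\,\mathbf d(x^t,S),\quad\beta\|\Delta^t\|,\quad\beta\|e^{t+1}\|$$
*is at most $M$.*

*Proof.* Define
$$C_1=\frac{16G^2}{\nu^2}+64\gamma G^2,\qquad C_2=\frac{2G+2\sqrt{8C_1/\gamma}}\nu+\sqrt{8C_1},$$
$$\Lambda^2=B^2+C_2^2+\frac{B^2+8C_1}{\gamma\nu^2},\qquad\Gamma=\frac{\sqrt{8C_1+4\Lambda^2}}\nu,\qquad M_0=\Lambda+G\Gamma.$$
With $D_t=\mathbf d(x^t,S)$, we prove by induction that

$$\mathcal H_t:=\frac\rho\eta D_t^2+\|\lambda^t\|^2\le\Lambda^2,\qquad\beta D_t\le\Gamma.\tag{8}$$

For $t=1$ this follows from Assumption 4, Lemma 1 and $\rho/\eta\le\beta^2/\gamma$.

Suppose that (8) holds at $t$, and abbreviate $\Delta=\Delta^t$ and $e=e^{t+1}$. Then $\|\mu^t\|\le\|\lambda^t\|+\beta V(x^t)\le M_0$. The inner product of (5) with $\Delta$ gives $\|\Delta\|\le\eta G(2+M_0)$. For $\beta$ large, independently of $t$, we therefore have
$$V(x^{t+1})\le r,\qquad\Lambda\le\beta r,\qquad16LM_0\le\min\{\beta\nu^2,1/\eta\}.$$
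Lemma 1 and (3) give $D_{t+1}\le\|e\|/\nu$, and hence $D_t\le\|e\|/\nu+\|\Delta\|$.

Apply Lemma 2 with $y$ a point of $S$ nearest to $x^t$. Since $\langle\mu^t,c(y)\rangle\le0$, its right side is at most
$$\frac{2G}\nu\|e\|+4G\|\Delta\|+LM_0\Big(\frac{\|e\|^2}{\nu^2}+\|\Delta\|^2\Big)\le\mathcal W+\frac{C_1}\beta,\qquad\mathcal W:=\frac{\|\Delta\|^2}{8\eta}+\frac\beta8\|e\|^2.$$
Consequently,

$$\frac{D_{t+1}^2-D_t^2}{2\eta}+\psi_t+\mathcal W\le\frac{C_1}\beta.\tag{9}$$

Moreover, $\|\nabla c(x^{t+1})\pi^{t+1}-\nabla c(x^t)\mu^t\|\le(\beta G^2+LM_0)\|\Delta\|\le\|\Delta\|/\eta$. So (5) gives

$$\|g^t+\nabla c(x^{t+1})\pi^{t+1}+u^{t+1}\|\le2\|\Delta\|/\eta.\tag{10}$$

If $i\in\mathcal I$ and $c_i^{t+1}<-r$, then $\pi_i^{t+1}=0$, because $\lambda_i^t\le\beta r$. Thus Assumption 3 applies to $\pi^{t+1}$, and (10) yields $\nu\|\pi^{t+1}\|\le2G+2\|\Delta\|/\eta$.

If $\mathcal W\ge C_1/\beta$, then (4) and (9) give $\mathcal H_{t+1}\le\mathcal H_t$. Otherwise $\beta\|e\|\le\sqrt{8C_1}$ and $\|\Delta\|/\eta\le\sqrt{8C_1/\gamma}$. In that case
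$$\|\lambda^{t+1}\|\le\|\pi^{t+1}\|+\beta\|e\|\le C_2,\qquad\frac\rho\eta D_{t+1}^2\le\frac{8C_1}{\gamma\nu^2}.$$
In both cases $\mathcal H_{t+1}\le\Lambda^2$.

If $D_{t+1}\le D_t$, the second bound in (8) is inherited. Otherwise (4) and (9) give $\beta^2\|e\|^2\le8C_1+4\Lambda^2$, and so $\beta D_{t+1}\le\Gamma$. This proves (8).

The bounds on $\mu^t$ and $\Delta^t$ were obtained along the way. Those on $\pi^{t+1}$ and $e^{t+1}$ follow from $\|\pi^{t+1}-\mu^t\|\le\beta G\|\Delta^t\|$. □

### 4.2 The KKT residual

From now on $\beta$ is large. Define
$$U=\frac1{\eta^2T}\sum_{t=1}^T\mathbb E\|\Delta^t\|^2,\qquad E=\frac1T\sum_{t=1}^T\mathbb E\|\varepsilon^t\|^2.$$

A dual step raises the AL function by at most $\rho\|e^{t+1}\|^2$. Theorem 1 bounds this by $\rho M^2/\beta^2$, which is too weak for large $\rho$. The next estimate does not depend on $\rho$. It starts by subtracting consecutive optimality conditions, a device used for linear constraints in [8].

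**Lemma 5.** *On every sample path,*
$$\rho\sum_{t=1}^T\|e^{t+1}\|^2\lesssim\frac1\beta+\sqrt{\frac T\beta}\Big(\frac1\beta+\sum_{t=1}^T\|\Delta^t\|^2+\sum_{t=2}^T\|g^t-g^{t-1}\|^2\Big)^{1/2}.$$

*Proof.* For $t\ge2$, let $a_t=\|\Delta^t\|^2+\|\Delta^{t-1}\|^2+\|g^t-g^{t-1}\|^2$. Subtract (5) at $t-1$ from (5) at $t$, and take the inner product with $\Delta^t$. By monotonicity, $\langle u^{t+1}-u^t,\Delta^t\rangle\ge0$. Expanding $c$ at $x^t$ and using Theorem 1, we obtain
$$\frac{\|\Delta^t\|^2-\|\Delta^{t-1}\|^2+\|\Delta^t-\Delta^{t-1}\|^2}{2\eta}+\langle\mu^t-\mu^{t-1},c^{t+1}-c^t\rangle\le Ca_t.$$
The same expansion gives
$$\begin{aligned}2\beta\|c^{t+1}-2c^t+c^{t-1}\|^2&\le4\beta G^2\|\Delta^t-\Delta^{t-1}\|^2+\beta L^2\big(\|\Delta^t\|^2+\|\Delta^{t-1}\|^2\big)^2\\&\le\frac{\|\Delta^t-\Delta^{t-1}\|^2}{2\eta}+Ca_t.\end{aligned}$$
With $\Psi_t=\Phi_t+\|\Delta^{t-1}\|^2/(2\eta)$, Lemma 4 now yields
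$$\frac{\|p^t\|^2+\|q^t\|^2}{8\beta}\le\Psi_t-\Psi_{t+1}+Ca_t.$$
By Theorem 1, $|\Psi_t|\lesssim1/\beta$ and $\|p^{T+1}\|\lesssim1$. Summing and using the identity in Lemma 4, we get
$$\beta\sum_{t=2}^T\|e^{t+1}-e^t\|^2\lesssim\frac1\beta+\sum_{t=2}^Ta_t.$$
Finally, summation by parts gives
$$\rho\sum_{t=1}^T\|e^{t+1}\|^2=\langle\lambda^{T+1},e^{T+1}\rangle-\langle\lambda^1,e^2\rangle-\sum_{t=2}^T\langle\lambda^t,e^{t+1}-e^t\rangle.$$
Apply Theorem 1 and the Cauchy–Schwarz inequality. □

**Theorem 2.** *Under Assumptions 1–4 and (6), let $\beta$ be large, $\rho\in(0,\beta]$, $\tau=1$ and $8L^2\eta^2\le\alpha\le\beta^{-3/2}$. Then*
$$U+\mathbb E\,\mathsf R(\bar x)\lesssim\frac\beta T+\frac{\min\{\rho,1\}}\beta+\alpha.$$

*Proof.* Let $\mathcal L_t=\varphi(x^t)+\psi(c^t,\lambda^t)$. Smoothness, (5) and the concavity of $\psi$ in $\lambda$ give
$$\begin{aligned}\mathcal L_{t+1}-\mathcal L_t&\le-\langle\varepsilon^t,\Delta^t\rangle-\Big(\frac1\eta-\frac{L+LM+\beta G^2}2\Big)\|\Delta^t\|^2+\rho\|e^{t+1}\|^2\\&\le\eta\|\varepsilon^t\|^2-\frac{\|\Delta^t\|^2}{2\eta}+\rho\|e^{t+1}\|^2.\end{aligned}$$
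By (2) and Theorem 1, $\mathcal L_1-\mathcal L_{T+1}\lesssim1$. Hence
$$U\le2E+C\Big(\frac\beta T+J\Big),\qquad J:=\frac{\beta\rho}T\sum_{t=1}^T\mathbb E\|e^{t+1}\|^2.$$
By (7) and $\alpha\ge8L^2\eta^2$, we have $2E\le U/2+C(\beta/T+\alpha)$. It follows that

$$U+E\lesssim\beta/T+\alpha+J.\tag{11}$$

Theorem 1 gives $J\lesssim\rho/\beta$. Alternatively, Lemmas 3 and 5 and Jensen's inequality give
$$J\lesssim\frac1T+\Big(\frac1T+\frac U\beta+\beta\alpha^2\Big)^{1/2}\lesssim\frac\beta T+\frac1\beta+\sqrt{\frac U\beta}.$$
By Young's inequality, the last term can be absorbed into the left side of (11) at a cost of $C/\beta$. Thus $U+E\lesssim\beta/T+\alpha+\min\{\rho,1\}/\beta$.

By (10), $\mathsf s(x^{t+1},\pi^{t+1})\le\|\varepsilon^t\|+(L+2/\eta)\|\Delta^t\|$. By (3) and Theorem 1, both $V(x^{t+1})$ and $\sum_{i\in\mathcal I}\pi_i^{t+1}|c_i^{t+1}|$ are $\mathcal O(1/\beta)$. Since $\beta^{-2}\lesssim\alpha$, the bound on $\mathsf R$ follows. □

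### 4.3 Distance to a feasible approximate KKT point

For large $\rho$ the iterates can move quickly while staying in a small region. We therefore measure their displacement over windows of about $\beta$ iterations. Set
$$\ell=\frac{1+L+L\max\{M,7G/\nu\}}2,\qquad\kappa=\min\Big\{1,\frac1{4\gamma\ell},\frac1{720\gamma L^2}\Big\},\qquad K=\lfloor\kappa\beta\rfloor,$$
$$\Upsilon=\frac\beta T+\frac1{\beta(1+\rho)}.$$
With $x^t:=x^1$ for $t<1$, define
$$Z_k=\frac1T\sum_{t=1}^T\mathbb E\|x^t-x^{t-k}\|^2,\qquad Z=\max_{0\le k\le K}Z_k.$$

We use two facts. First, smoothness and Young's inequality give
$$\langle g^t,y-x^{t+1}\rangle\le f(y)-f(x^{t+1})+\tfrac12(L+1)\big(\|y-x^t\|^2+\|\Delta^t\|^2\big)+\|\varepsilon^t\|^2.$$
For $\beta$ large and all $y\in X$, Lemma 2 therefore implies

$$\frac{\|x^{t+1}-y\|^2-\|x^t-y\|^2}{2\eta}+\psi_t\le\varphi(y)-\varphi(x^{t+1})+\langle\mu^t,c(y)\rangle+\ell\|x^t-y\|^2+\|\varepsilon^t\|^2.\tag{12}$$

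Second, every set $\mathcal T$ of at most $K$ consecutive positive integers satisfies

$$\Big\|\sum_{t\in\mathcal T}e^{t+1}\Big\|\le\frac C{1+\rho},\qquad\sum_{t\in\mathcal T}\psi_t\ge-\frac C{1+\rho}.\tag{13}$$

Indeed, termwise estimates give these bounds with $C$ in place of $C/(1+\rho)$. Telescoping the dual update and (4) gives them with $C/\rho$. This is where a large dual step helps.

**Lemma 6.** *It holds that $Z\le C\Upsilon+4\gamma\kappa E$.*

*Proof.* Fix $1\le k\le K$. By Theorem 1, the terms of $Z_k$ with $t\le k+1$ contribute at most $C\beta/T$. We may thus assume $T\ge k+2$.

For $2\le s\le T-k$, take $y=x^s$ in (12) and sum over $t=s,\dots,s+k-1$. By (3) and (13),
$$\frac{\|x^{s+k}-x^s\|^2}{2\eta}\le\frac C{1+\rho}+\sum_{j=1}^k\big(\varphi(x^s)-\varphi(x^{s+j})\big)+\sum_{t=s}^{s+k-1}\big(\langle\mu^t,e^s\rangle+\ell\|x^t-x^s\|^2+\|\varepsilon^t\|^2\big).$$
Now sum over $s$. For each $j$, the objective terms telescope to
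$$\sum_{i=0}^{j-1}\big(\varphi(x^{2+i})-\varphi(x^{T-k+1+i})\big)\le K(B+2GM).$$
Their total is therefore at most $C\beta^2$.

For fixed $t$, the indices $s$ that occur in $\langle\mu^t,e^s\rangle$ form an interval of length at most $k$. By (13), these terms total at most $CT/(1+\rho)$.

Taking expectations and multiplying by $2\eta/T$ gives $Z_k\le C\Upsilon+2\gamma\kappa(\ell Z+E)$. Maximize over $k$ and use $2\gamma\kappa\ell\le1/2$. □

**Lemma 7.** *It holds that $\mathbb E\,\mathsf P(\bar x)\lesssim\Upsilon+E$.*

*Proof.* Let $A=8\ell+2+2/(\gamma\kappa)$. Fix $s\ge2$, let $y$ minimize $\varphi+\frac A2\|\cdot-x^s\|^2$ over $S$, and put $a=\|y-x^s\|$. Comparison with a nearest feasible point gives $\frac A2(a^2-D_s^2)\le2G(a+D_s)$. Hence $Aa\le4G+AD_s\le5G$ for $\beta$ large.

By Assumption 3, no nonzero complementary $\mu\in\mathcal K$ satisfies $-\nabla c(y)\mu\in\mathcal N_X(y)$. Under this qualification, a minimizer of a locally Lipschitz function over $S$ satisfies the KKT conditions [16, Theorems 6.14 and 8.15]. So there is $\hat\lambda\in\mathcal K$ with $\langle\hat\lambda,c(y)\rangle=0$ and
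$$A(x^s-y)\in\nabla f(y)+\partial h(y)+\nabla c(y)\hat\lambda+\mathcal N_X(y).$$
It follows that $\mathsf P(x^s)\le(1+A^2)a^2\lesssim1$. Assumption 3 also gives $\|\hat\lambda\|\le7G/\nu$.

The inclusion, smoothness, convexity of $h$ and (3) imply
$$\varphi(y)-\varphi(x^{t+1})\le\langle\hat\lambda,e^{t+1}\rangle-A\langle x^s-y,x^{t+1}-y\rangle+\ell\|x^{t+1}-y\|^2.$$
Insert this in (12), where $\langle\mu^t,c(y)\rangle\le0$. For any $x$ we have
$$\langle x^s-y,x-y\rangle\ge\tfrac12a^2-\tfrac12\|x-x^s\|^2,\qquad\|x-y\|^2\le2a^2+2\|x-x^s\|^2.$$
Summing over $t=s,\dots,s+K-1$ and applying (13) therefore gives
$$\Big[K\Big(\frac A2-4\ell\Big)-\frac1{2\eta}\Big]a^2\lesssim\frac1{1+\rho}+\sum_{k=1}^K\|x^{s+k}-x^s\|^2+\sum_{t=s}^{s+K-1}\|\varepsilon^t\|^2.$$
The bracket is at least $K$, because $K\ge\kappa\beta/2$.

Use this bound for $2\le s\le T-K$. For the remaining output indices, of which there are at most $K+1$, use $\mathsf P(x^s)\lesssim1$. This gives $\mathbb E\,\mathsf P(\bar x)\lesssim\Upsilon+Z+E$, and Lemma 6 completes the proof. □

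**Theorem 3.** *Under Assumptions 1–4 and (6), let $\beta$ be large and $\rho\in(0,\beta]$.*

*(a) If $\tau=1$ and $\sigma=0$, then $\mathbb E\,\mathsf P(\bar x)\lesssim\Upsilon$.*

*(b) If $\tau=1$ and $\alpha=\beta^{-3/2}$, then $\mathbb E\,\mathsf P(\bar x)\lesssim\Upsilon+\beta^{-3/2}$.*

*(c) If $\tau=1/K$ and $\alpha=\tau^2$, then $\mathbb E\,\mathsf P(\bar x)\lesssim\Upsilon$.*

*Proof.* By Lemma 7, it suffices to bound $E$. In case (a), $E=0$.

In case (b), Theorem 2 gives $U\lesssim\beta/T+1/\beta$. By (7),
$$E\lesssim\frac\beta T+\alpha+\frac U{\alpha\beta^2}\lesssim\frac\beta T+\beta^{-3/2}.$$

In case (c), $v^t=\sum_{j\ge0}\tau(1-\tau)^jx^{t-j}$. Minkowski's inequality shows that $\sqrt{Z_j}$ is subadditive in $j$, so $Z_j\le(1+\tau j)^2Z$. By Jensen's inequality,
$$\frac1T\sum_{t=1}^T\mathbb E\|x^t-v^t\|^2\le Z\sum_{j\ge0}\tau(1-\tau)^j(1+\tau j)^2\le5Z.$$
Since $\tau\le1/2$, we also have $\|v^{t+1}-v^t\|\le2\tau\|x^{t+1}-v^{t+1}\|$. The right side of (7) is thus at most $C(\beta/T+\beta^{-2})+40L^2Z$.

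Now $\|\varepsilon^t\|^2\le2\|\delta^t\|^2+2L^2\|x^t-v^t\|^2$ and $\beta^{-2}\lesssim\Upsilon$. Hence $E\le C\Upsilon+90L^2Z$. Lemma 6 and $360\gamma\kappa L^2\le1/2$ give $E\lesssim\Upsilon$. □

## 5 Worst-case examples

We now drop (6). Throughout this section,

$$\tau=1,\qquad\beta\ge16,\qquad0<\eta\le1/\beta,\qquad0<\rho\le\beta,\tag{14}$$

while $\alpha$, $b_1$, $b$ and $T$ are arbitrary. Constants hidden in $\gtrsim$ are absolute.

Let $\mathcal C$ be the class of problems and initial pairs that satisfy Assumptions 1–4 with
$$L=2,\quad G=8,\quad\sigma=4,\quad\nu=1,\quad r=1/2,\quad B=3.$$
On the trajectories below, $\Pi_G$ is inactive, so the results also apply to the method of [17] without truncation.

### 5.1 A gentle slope

**Proposition 1.** *Under (14), some noise-free instance in $\mathcal C$ satisfies*
$$\min\{\mathsf R(\bar x),\mathsf P(\bar x)\}\ge\tfrac14\min\{1,(2\eta T)^{-1}\}.$$

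*Proof.* Let $\delta^2=\min\{1,(2\eta T)^{-1}\}$. Take $X=[0,1/\delta]\times[-1,1]$, $f(x)=-\delta x_1$, $h=0$ and the constraint $x_2=0$. Start from $x^1=0$ and $\lambda^1=0$.

Then $x^{t+1}=(t\eta\delta,0)$, with $t\eta\delta\le1/(2\delta)$ for $t\le T$. Every feasible point other than $(1/\delta,0)$ has $\mathsf s\ge\delta$ for all multipliers. The exceptional point is at distance at least $1/(2\delta)\ge\delta/2$ from the iterates. □

### 5.2 Rotating orbits

Identify $\mathbb C$ with $\mathbb R^2$. For real parameters $a,H,s>0$, consider

$$\min_{z,w\in\mathbb C,\ |z|\le1,\ |w|\le1}\ -\frac a2|z|^2+H|w|\qquad\text{s.t.}\qquad sz-w=0,\tag{15}$$

with $h=H|w|$. We always have $a\le2$, $H\le3$ and $s\le1/3$. Then $V\le1/2$ forces $|w|<1$. Since $\nabla c\,\mu=(s\mu,-\mu)$, Assumption 3 holds with $\nu=1$. For the same reason, [17, Assumption 5] holds at the iterates below.

Choose $\omega\in(0,\pi)$ so that $\zeta=\exp(\mathrm i\omega)$ satisfies $|1-\zeta|^2=\eta\rho/\beta$. Put
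$$Q=1+\frac{1-\zeta}\eta,\qquad\theta=|Q-1|=\sqrt{\frac\rho{\eta\beta}}.$$
Then $\operatorname{Re}Q\ge1$, $\operatorname{Im}Q<0$, $|Q|\le1+\theta$ and $\theta^2\ge\rho$. The identity $(1-\zeta)(1-\zeta^{-1})=\eta\rho/\beta$ shows that

$$c^t=\frac{\zeta^t}{\beta Q},\qquad\lambda^t=\Big(1-\frac1Q\Big)\zeta^t,\qquad\mu^t=\zeta^t\tag{16}$$

satisfy $\mu^t=\lambda^t+\beta c^t$ and $\lambda^{t+1}=\lambda^t+\rho c^{t+1}$. Here $\zeta^t$ is a power. Note that $|\lambda^t|\le1$ and $\beta|c^t|\le1$, as Assumption 4 requires.

**Proposition 2.** *Under (14), some noise-free instance in $\mathcal C$ satisfies, for all $t$,*
$$\mathsf P(x^t)\ge\frac1{4(\beta+\rho/\eta)}.$$

*Proof.* Take $a=1$, $H=3$ and $s=\beta^{-1/2}$. Consider

$$z^t=\frac sQ\zeta^t,\qquad w^t=0.\tag{17}$$

The constraint values are those in (16). The update of $z$ is
$$z^t-\eta(-z^t+s\mu^t)=(1+\eta-\eta Q)z^t=\zeta z^t.$$
The update of $w$ soft-thresholds $\eta\mu^t$ at level $3\eta$ and returns $0$. Thus (16)–(17) is an orbit of the method.

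Let $(z',sz')$ be feasible. If $z'=0$ or $|z'|>2s$, then $|z'-z^t|\ge|z^t|$, because $|z^t|\le s$. Otherwise the point is interior and $h$ is differentiable there. For every $\lambda$, its squared residual is
$$|s\lambda-z'|^2+\Big|\frac{3z'}{|z'|}-\lambda\Big|^2\ge\frac{(3s-|z'|)^2}{1+s^2}\ge\frac{s^2}2.$$
Hence $\mathsf P(x^t)\ge|z^t|^2/2\ge1/(4\beta(1+\theta^2))$, which is the claim. □

On this orbit a well-chosen multiplier makes the stationarity residual vanish, because $w^t$ lies at the kink of $h$. To bound $\mathsf R$ from below, we move $w^t$ slightly off the kink.

**Proposition 3.** *Under (14), some noise-free instance in $\mathcal C$ satisfies, for all $t$,*
$$\mathsf R(x^t)\gtrsim\frac{\min\{\rho,1\}}\beta+\frac1{\beta^2}.$$

*Proof.* For small $\vartheta>0$, define
$$W=\frac\vartheta{\zeta+\vartheta(\zeta-1)/\eta},\qquad Y=\Big(\frac1{\beta Q}+W\Big)^{-1},$$
$$H=\frac{|W|}\vartheta,\qquad s^2=\frac{\operatorname{Im}Q}{\operatorname{Im}Y},\qquad a=1+\operatorname{Re}(s^2Y-Q).$$
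As $\vartheta\to0$, we have $Y\to\beta Q$, $W/\vartheta\to\zeta^{-1}$ and $(a,H,s^2)\to(1,1,1/\beta)$. So the instance belongs to $\mathcal C$ for small $\vartheta$.

Put $z^t=\zeta^t/(sY)$ and $w^t=W\zeta^t$. The constraint values are again those in (16). By construction $a-1+Q=s^2Y$, which is equivalent to
$$z^{t+1}=z^t-\eta(-az^t+s\mu^t).$$
The gradient of $h$ at $w^t$ is $w^t/\vartheta$. The definition of $W$ gives $w^{t+1}+\eta w^{t+1}/\vartheta=w^t+\eta\mu^t$, which is the proximal update. So this is also an orbit.

For every multiplier $\lambda$,
$$\mathsf s(x^t,\lambda)^2=|s\lambda-az^t|^2+|w^t/\vartheta-\lambda|^2\ge\frac{|sW/\vartheta-a/(sY)|^2}{1+s^2}.$$
As $\vartheta\to0$, the right side tends to $|Q-\zeta|^2/((\beta+1)|Q|^2)$, and $|Q-\zeta|=(1+\eta)\theta$. Adding $V(x^t)^2=1/(\beta|Q|)^2$, we obtain for small $\vartheta$
$$\mathsf R(x^t)\ge\frac{\theta^2\beta^{-1}+\beta^{-2}}{4(1+\theta^2)}\ge\max\Big\{\frac{\min\{\theta^2,1\}}{8\beta},\frac1{4\beta^2}\Big\}.$$
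Finally, $\theta^2\ge\rho$. □

### 5.3 Noise generated by the oscillation

The noise added to a recursive momentum estimate grows with the length of each step, even when the iterates only circle a fixed point. We transfer this noise from the orbit (17) to a second block of variables. Each sample touches a new coordinate of that block, so the orbit itself is undisturbed.

**Proposition 4.** *Suppose that (14) holds and $\rho\ge\eta\beta$. Let $n_0=\lceil\max\{\eta^{-3/2},\sqrt T\}\rceil$, and suppose that $T\ge4n_0$. Then some instance in $\mathcal C$ satisfies*
$$\mathbb E\,\mathsf P(\bar x)\gtrsim\frac1{bn_0}.$$

*Proof.* Start from the instance of Proposition 2. Here $\theta\ge1$, so $|z^t|\ge\sqrt\eta/(2\theta)$. Also $|1-\zeta|=\eta\theta\le1/4$, so $\sin\omega\ge\frac23|1-\zeta|$. Hence $|z^t|\sin\omega\ge\eta^{3/2}/3$, and we can choose $\chi\in(0,1]$ with
$$\chi|z^t|\sin\omega=\frac1{3n_0}.$$

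Let $N=(b_1+bT)^2$. Add variables $y=(y_1,\dots,y_N)$ with $y_j=(y_j',y_j'')\in\mathbb C\times\mathbb R$. Restrict them to $\|y\|\le3$, and start from $y^1=0$. For $\xi=(j,\varsigma)$ uniform on $\{1,\dots,N\}\times\{\pm1\}$, set
$$\mathbf F(z,w,y;\xi)=-\tfrac12|z|^2+\tfrac12\|y\|^2+\varsigma\big(\chi\operatorname{Re}(\bar zy_j')+y_j''\big).$$
Then $f=-\frac12|z|^2+\frac12\|y\|^2$. Every sample gradient is 2-Lipschitz, and the variance is at most 11. The instance therefore belongs to $\mathcal C$.

With probability at least $1/2$, all sampled indices $j$ are distinct. We work on this event and show by induction that (16)–(17) persists and that no projection is active.

An index $j$ sampled at iteration $t$ is new, so $y_j$ vanishes at all iterates up to $x^t$. Hence $\varepsilon^t$ has no $z$ or $w$ component, and $(z,w,\lambda)$ follows its orbit. In the $y$ block,

$$\varepsilon^1=d^1,\qquad\varepsilon^t=(1-\alpha)\varepsilon^{t-1}+d^t,\qquad y^{t+1}=(1-\eta)y^t-\eta\varepsilon^t,\tag{18}$$

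where the vectors $d^t$ have disjoint supports and $\|d^1\|^2\le2$. For $t\ge2$, the vector $d^t$ has $b$ nonzero blocks, each equal to
$$\pm b^{-1}\big(\chi(z^t-(1-\alpha)z^{t-1}),\ \alpha\big).$$
Thus $\|d^t\|^2=m_0^2/b$, where $m_0^2=\chi^2|z^t|^2|\zeta-1+\alpha|^2+\alpha^2$ does not depend on $t$. Since $\sin\omega\le|\zeta-1+\alpha|\le\frac32\sin\omega+\alpha$ and $|z^t|\le1/4$,

$$\frac1{9n_0^2}+\alpha^2\le m_0^2\le\frac1{n_0^2}+2\alpha^2.\tag{19}$$

By orthogonality, $\|\varepsilon^t\|^2\le2+m_0^2\min\{T,1/\alpha\}\le5$ for $t\le T$. Then (18) gives $\|y^{t+1}\|\le\sqrt5$. So neither $\Pi_G$ nor the projection onto $X$ is active, which completes the induction.

Solving (18) gives
$$y^{t+1}=-\sum_{l=0}^{t-1}k_ld^{t-l},\qquad k_l=\sum_{i=0}^l\eta(1-\eta)^i(1-\alpha)^{l-i}.$$
Since $n_0\eta\ge1$,
$$\sum_{l=0}^{2n_0-2}k_l\ge\big(1-(1-\eta)^{n_0}\big)\frac{1-(1-\alpha)^{n_0}}\alpha\ge\frac14\min\{n_0,1/\alpha\}.$$
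By (19), $m_0\min\{n_0,1/\alpha\}\ge1/3$. For $2n_0\le t\le T$, orthogonality and the Cauchy–Schwarz inequality therefore give
$$\|y^{t+1}\|^2\ge\frac{m_0^2}{2n_0b}\Big(\sum_{l=0}^{2n_0-2}k_l\Big)^2\ge\frac1{288\,n_0b}.$$

A feasible point with last block $\tilde y$ has residual at least $\|\tilde y\|$, because normals to the ball point along $\tilde y$. Hence
$$\mathsf P(x^{t+1})\ge\inf_{\tilde y}\big\{\|y^{t+1}-\tilde y\|^2+\|\tilde y\|^2\big\}=\tfrac12\|y^{t+1}\|^2.$$
At least half of the output indices satisfy $t\ge2n_0$, and the claim follows. □

**Remark 3.** The nonzero initial multiplier in these examples is inessential. Adding $\langle\lambda^1,c\rangle$ to $\mathbf F$ and starting from the multiplier $0$ leaves the primal trajectories above, and both measures, unchanged.

## 6 Oracle complexity analysis

A run uses $b_1+2b(T-1)$ stochastic gradient evaluations.

### 6.1 Upper bounds

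**Theorem 4.** *Suppose that Assumptions 1–4 hold, that $\epsilon$ is sufficiently small, and that $\rho\in(0,1/\epsilon]$ is prescribed. The other parameters of Algorithm 1 can be chosen to give each of the following oracle complexities.*

*(i) With $\tau=1$, an $\epsilon$-KKT point costs $\mathcal O(\epsilon^{-3}+\min\{\rho,1\}\epsilon^{-4})$.*

*(ii) With $\tau=1$ and $\sigma=0$, an $\epsilon$-near-KKT point costs $\mathcal O(\epsilon^{-3}+\epsilon^{-4}/(1+\rho))$.*

*(iii) With $\tau=1$, an $\epsilon$-near-KKT point costs $\mathcal O(\epsilon^{-10/3}+\epsilon^{-4}/(1+\rho))$.*

*(iv) With $\tau=1/K$, an $\epsilon$-near-KKT point costs $\mathcal O(\epsilon^{-3}+\epsilon^{-4}/(1+\rho))$.*

*For the classical update $\rho=\beta$, the four bounds are $\mathcal O(\epsilon^{-4})$, $\mathcal O(\epsilon^{-3})$, $\mathcal O(\epsilon^{-10/3})$ and $\mathcal O(\epsilon^{-3})$.*

*Proof.* Use (6) and $T=\lceil C\beta\epsilon^{-2}\rceil$, with $C$ a large constant. The cost is then $\mathcal O(\beta\epsilon^{-2})$.

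For (i), apply Theorem 2 with $\alpha=8L^2\eta^2$ and $\beta=C(\epsilon^{-1}+\min\{\rho,1\}\epsilon^{-2})$.

For (ii) and (iv), apply Theorem 3(a) and (c) with $\beta=C(\epsilon^{-1}+\epsilon^{-2}/(1+\rho))$.

For (iii), apply Theorem 3(b) with $\beta=C(\epsilon^{-4/3}+\epsilon^{-2}/(1+\rho))$.

In each case $\rho\le\beta$. For the classical update, take $\beta=C\epsilon^{-2}$, $C\epsilon^{-1}$, $C\epsilon^{-4/3}$ and $C\epsilon^{-1}$, respectively. □

### 6.2 Matching lower bounds

**Theorem 5.** *Let $\epsilon$ be sufficiently small. Run Algorithm 1, with or without $\Pi_G$, with any parameters that satisfy (14).*

*(i) If $\bar x$ is $\epsilon$-KKT for every noise-free instance in $\mathcal C$, then $T\gtrsim\epsilon^{-3}+\min\{\rho,1\}\epsilon^{-4}$.*

*(ii) If $\bar x$ is $\epsilon$-near-KKT for every noise-free instance in $\mathcal C$, then $T\gtrsim\epsilon^{-3}+\epsilon^{-4}/(1+\rho)$.*

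*(iii) If $\bar x$ is $\epsilon$-near-KKT for every instance in $\mathcal C$, then $bT\gtrsim\epsilon^{-10/3}+\epsilon^{-4}/(1+\rho)$.*

*Thus the bounds in Theorem 4(i)–(iii) are tight.*

*Proof.* In all three cases, Proposition 1 gives

$$\eta T\gtrsim\epsilon^{-2},\qquad\text{and hence}\qquad T\gtrsim\beta\epsilon^{-2}.\tag{20}$$

(i) Proposition 3 gives $\beta\gtrsim\epsilon^{-1}+\min\{\rho,1\}\epsilon^{-2}$. Apply (20).

(ii) Proposition 2 gives $\beta+\rho/\eta\gtrsim\epsilon^{-2}$. Since $\rho\le\beta\le1/\eta$, the left side is at most $(1+\rho)/\eta\le2/\eta^2$. Hence $1/\eta\gtrsim\epsilon^{-1}+\epsilon^{-2}/(1+\rho)$. Apply (20).

(iii) By (ii), it remains to prove $bT\gtrsim\epsilon^{-10/3}$, and we may assume $T\ge64$.

If $\rho<\eta\beta$, then Proposition 2 gives $\beta\gtrsim\epsilon^{-2}$, so $T\gtrsim\epsilon^{-4}$. If $T<4n_0$, then $T<8\eta^{-3/2}$, and (20) gives $T\gtrsim\epsilon^{-6}$.

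In the remaining case, Proposition 4 gives $bn_0\gtrsim\epsilon^{-2}$. If $n_0=\lceil\sqrt T\rceil$, then (ii) yields $bT\gtrsim\epsilon^{-2}\sqrt T\gtrsim\epsilon^{-7/2}$. Otherwise $b\gtrsim\eta^{3/2}\epsilon^{-2}$. Since $b\ge1$, (20) then gives
$$bT\ge b^{2/3}T\gtrsim\epsilon^{-4/3}\,\eta T\gtrsim\epsilon^{-10/3}.\qquad\square$$

## 7 Conclusion

Under Assumptions 1–4, with constant parameters and a truncated estimator, the dual step size governs the complexity of MLALM in two opposite ways. The order $\epsilon^{-3}$ for the KKT residual holds exactly when $\rho=\mathcal O(\epsilon)$. Closeness to a feasible approximate KKT point requires a large dual step to beat $\epsilon^{-4}$. The best order for that criterion is $\epsilon^{-10/3}$ with stochastic gradients, and it requires $\rho\gtrsim\epsilon^{-2/3}$. No dual step makes MLALM faster than $\epsilon^{-4}$ for both criteria. With the classical update and sampling at a moving average, the second criterion is met with $\mathcal O(\epsilon^{-3})$ gradients.

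We have not treated adaptive or time-varying parameters. We also do not know whether the upper bounds hold without truncation when only the variance of the noise is bounded.

## Appendix. Proof of Lemma 4

The identity follows from $\beta(e^{t+1}-e^t)=\pi^{t+1}-\pi^t-\rho e^t$.

The inequality separates over the constraints, so fix one coordinate and omit its index. Put
$$s_0=\lambda^{t-1}+\beta c^{t-1},\quad s_1=\lambda^{t-1}+\beta c^t,\quad s_2=\lambda^t+\beta c^t,\quad s_3=\lambda^t+\beta c^{t+1}.$$
Their projections $P_0,\dots,P_3$ are $\mu^{t-1},\pi^t,\mu^t,\pi^{t+1}$. Let $N_k=s_k-P_k$, and write
$$(a,d,a')=(s_1-s_0,\ s_2-s_1,\ s_3-s_2),\qquad(p,y,p')=(P_1-P_0,\ P_2-P_1,\ P_3-P_2).$$
Then $d=\rho e^t$, $p=p^t$, $p'=p^{t+1}$ and $q:=q^t=d-y$. Also put $j=a'-a=\beta(c^{t+1}-2c^t+c^{t-1})$.

Using $\rho\le\beta$ and $\beta(e^{t+1}-e^t)=p'-q$, we find
$$\beta(\Phi_{t+1}-\Phi_t)\le d(p'-q)+\tfrac12(p'-q)^2-\tfrac12p'^2+\tfrac12p^2=yp'+\tfrac12(y^2-d^2+p^2).$$
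The left side of the claimed inequality, multiplied by $\beta$, equals $(p+y)a'$. Since $q+a'-p'=N_3-N_1$,

$$(p+y)a'-\beta(\Phi_{t+1}-\Phi_t)\ge pa'-\tfrac12p^2+\tfrac12q^2+y(N_3-N_1).\tag{21}$$

The projection satisfies $pa\ge p^2$, so $pa'\ge p^2-|p||j|$. We claim that

$$y(N_3-N_1)\ge-\tfrac18(|p|+|j|)^2.\tag{22}$$

For an equality constraint all $N_k$ vanish, and the case $y=0$ is trivial. Consider an inequality constraint, for which $N_k=\min\{s_k,0\}$.

If $y<0$, then $P_1>0$. Hence $N_1=0$ and $y(N_3-N_1)\ge0$.

If $y>0$, then $0<d=(\rho/\beta)(P_1-\lambda^{t-1})\le P_1$. Hence $s_1\ge d>0$, $N_1=0$ and $y=d$. With $[u]_-=\max\{-u,0\}$, it follows that
$$y(N_3-N_1)\ge d\min\{2d+a',0\}\ge-\tfrac18[a']_-^2.$$
If $a<0$, then $s_0>s_1>0$ and $p=a$. So in all cases $[a']_-\le[a]_-+|j|\le|p|+|j|$, which proves (22).

The right side of (21) is therefore at least
$$\tfrac38p^2-\tfrac54|p||j|-\tfrac18j^2+\tfrac12q^2\ \ge\ \tfrac18(p^2+q^2)-2j^2.$$
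Divide by $\beta$ and sum over the coordinates. □
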